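# A Short Proof of Global Convergence for a Quadratically Constrained Least Squares Algorithm

Claude

*Autonomous unpublished manuscript*

**This paper gives a short proof of de Ruiter's convergence theorem for full-rank weighted least squares with a positive semi-definite quadratic equality constraint. The theorem states that, from any feasible starting point, the iterates of his algorithm approach the set of stationary points of no greater cost, and that the difference of successive iterates tends to zero. The algorithm, hypotheses and conclusions are unchanged. The steps are shown to satisfy a closed condition, and both conclusions then follow from one passage to the limit. No second derivative, Lipschitz constant, step length estimate or matrix diagonalization is needed. The same proof covers any continuously differentiable cost whose initial feasible level set is bounded.**

## I. Introduction

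Estimating a sun vector or an attitude quaternion from noisy measurements leads to least squares with a quadratic equality constraint. The classical treatment determines a Lagrange multiplier from a rational equation [1]. Eldén [2] avoided the multiplier for a spherical constraint by searching along geodesics. De Ruiter [3] handled every positive semi-definite constraint matrix, using a rescaled tangent line as the search curve and the Wolfe conditions [4], with a maximum step length, as the step rule. His main theorem is that this algorithm converges globally to the set of stationary points.

The proof in [3], which appears to be the only one published for this algorithm, follows Zoutendijk's method [5, Theorem 3.2]. It bounds the second derivative of the cost uniformly over the search curves, deduces a lower bound on the step length, and sums the resulting decreases. The versions of Zoutendijk's theorem for manifolds [6, 7] do not remove this work, since they assume a Lipschitz condition along the search curves. Lipschitz conditions are known to be avoidable in related settings. Reference [8, Theorem 4.3.1] uses a subsequence argument on manifolds, for gradient-related directions and steps measured against Armijo backtracking. For Wolfe steps along straight lines, Mannel [9, Theorem 4.11] proves that cluster points of a quasi-Newton method are stationary when the gradient is merely continuous. Neither statement covers the step rule and search curves of [3] directly.

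The aim here is to prove the theorem of [3] without any uniform estimates. The guiding principle is Zangwill's [10]: if limits of allowed steps are allowed, and allowed steps strictly lower the cost at non-stationary points, then cluster points are stationary. Luenberger [11, ch. 7] applies this principle to inexact line searches such as the Goldstein test. No novelty is claimed for the principle. The contribution is to identify a single compact set containing every kind of step that the algorithm takes, so that both conclusions follow from the same limit. None of the results cited above is used in the proof.

Section II states the problem. Section III presents the algorithm and the theorem, and compares the proof with earlier arguments. Section IV gives an application to nonlinear measurements, and Section V concludes. Complete proofs are in the appendix.

## II. Problem Formulation

The identity matrix is written $\mathbf{I}$ and the Euclidean norm $\|\cdot\|_2$. A sequence *approaches* a set if its distance from that set tends to zero.

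**Problem 1**

Minimize

$$J(\mathbf{x}) = \frac{1}{2}(\mathbf{y}-\mathbf{H}\mathbf{x})^T\mathbf{W}(\mathbf{y}-\mathbf{H}\mathbf{x}) \tag{1}$$

over

$$\mathcal{S} = \{\mathbf{x}\in\mathbb{R}^n : \mathbf{x}^T\mathbf{D}\mathbf{x} = \ell\}. \tag{2}$$

Here $\mathbf{y}\in\mathbb{R}^m$, the matrix $\mathbf{H}\in\mathbb{R}^{m\times n}$ has rank $n$, $\mathbf{W}$ is symmetric positive definite, $\mathbf{D}$ is symmetric positive semi-definite, and $\ell>0$.

Put $\overline{\mathbf{W}} = \mathbf{H}^T\mathbf{W}\mathbf{H}$, which is positive definite, and $\mathbf{x}_{unc} = \overline{\mathbf{W}}^{-1}\mathbf{H}^T\mathbf{W}\mathbf{y}$. Completing the square gives

$$J(\mathbf{x}) = J(\mathbf{x}_{unc}) + \frac{1}{2}(\mathbf{x}_{unc}-\mathbf{x})^T\overline{\mathbf{W}}(\mathbf{x}_{unc}-\mathbf{x}). \tag{3}$$

Thus every level set $\{\mathbf{x}\in\mathcal{S} : J(\mathbf{x})\le c\}$ is compact, even when $\mathcal{S}$ is unbounded.

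For $\mathbf{x}\in\mathcal{S}$, write

$$\mathbf{g} = -\nabla J(\mathbf{x}), \qquad \mathbf{d} = \mathbf{D}\mathbf{x}. \tag{4}$$

The vector $\mathbf{d}$ is non-zero because $\mathbf{x}^T\mathbf{d}=\ell$. The set of stationary points is

$$\mathcal{C} = \{\mathbf{x}\in\mathcal{S} : \mathbf{g} = \lambda\mathbf{d} \text{ for some } \lambda\in\mathbb{R}\}. \tag{5}$$

## III. Main Results

Let $\mathbf{x}\in\mathcal{S}$ and $\beta\in[0,1]$. For a symmetric positive definite matrix $\mathbf{A}$, define

$$\mathbf{P}(\mathbf{A}) = \mathbf{A} - \frac{\mathbf{A}\mathbf{d}\mathbf{d}^T\mathbf{A}}{\mathbf{d}^T\mathbf{A}\mathbf{d}}. \tag{6}$$

The search direction, the search curve and the cost along the curve are

$$\mathbf{b} = \mathbf{M}\mathbf{g}, \qquad \mathbf{M} = \beta\,\mathbf{P}(\mathbf{I}) + (1-\beta)\,\mathbf{P}\big(\overline{\mathbf{W}}^{-1}\big), \tag{7}$$

$$\mathbf{x}^s(\alpha) = (\mathbf{x}+\alpha\mathbf{b})\sqrt{\frac{\ell}{\ell+\alpha^2\mathbf{b}^T\mathbf{D}\mathbf{b}}}, \qquad \phi(\alpha) = J(\mathbf{x}^s(\alpha)). \tag{8}$$

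Substituting $\mathbf{g} = \overline{\mathbf{W}}(\mathbf{x}_{unc}-\mathbf{x})$ recovers exactly the direction and curve of [3, Eqs. (14)–(16)]. The function $\phi$ differs from the one in [3] by the constant $J(\mathbf{x}_{unc})$, which has no effect on the algorithm.

The direction $\mathbf{b}$ is continuous in $(\mathbf{x},\beta)$, since $\mathbf{d}\ne\mathbf{0}$. The curve is a smooth function of $(\mathbf{x},\mathbf{b},\alpha)$, since the denominator in (8) is at least $\ell$. Hence $\mathbf{x}^s(\alpha)$, $\phi(\alpha)$ and $\phi'(\alpha) = d\phi/d\alpha$ are *jointly continuous* in $(\mathbf{x},\beta,\alpha)$ on $\mathcal{S}\times[0,1]\times\mathbb{R}$.

**Proposition 1**

Let $\mathbf{x}\in\mathcal{S}$ and $\beta\in[0,1]$. The search curve lies in $\mathcal{S}$. If $\mathbf{x}\in\mathcal{C}$, then $\mathbf{x}^s(\alpha)=\mathbf{x}$ for all $\alpha$. If $\mathbf{x}\notin\mathcal{C}$, then $\phi'(0)<0$.

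**Proof** See Appendix A 1.

Fix $0<c_1<c_2<1$ and a maximum step length $\alpha_{\max}\in(0,\infty)$. The Wolfe conditions are

$$\phi(\alpha) \le \phi(0) + c_1\alpha\,\phi'(0), \tag{9}$$

$$\phi'(\alpha) \ge c_2\,\phi'(0). \tag{10}$$

Call $\alpha\in[0,\alpha_{\max}]$ *admissible* for $(\mathbf{x},\beta)$ if it satisfies (9) together with

$$\phi'(\alpha) \ge c_2\,\phi'(0) \quad\text{or}\quad \alpha=\alpha_{\max}. \tag{11}$$

The value $\alpha=0$ is allowed so that admissibility is preserved under limits. The next result shows that it can be admissible only at a stationary point.

**Proposition 2**

Let $\mathbf{x}\in\mathcal{S}\setminus\mathcal{C}$ and $\beta\in[0,1]$. An admissible step length exists, and every admissible $\alpha$ satisfies $\alpha>0$ and $\phi(\alpha)<\phi(0)$.

**Proof** See Appendix A 2.

The algorithm and theorem of [3] can now be stated. A subscript $k$ marks quantities formed from $(\mathbf{x}_k,\beta_k)$.

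**Algorithm 1**

Start from any $\mathbf{x}_0\in\mathcal{S}$. For $k=0,1,2,\dots$, choose any $\beta_k\in[0,1]$ and proceed as follows.

1. If $\phi_k'(0)=0$, put $\mathbf{x}_{k+1}=\mathbf{x}_k$.
2. Otherwise, take any $\alpha_k\in(0,\alpha_{\max}]$ satisfying (9) and (10), or $\alpha_k=\alpha_{\max}$ if there is none. Put $\mathbf{x}_{k+1}=\mathbf{x}_k^s(\alpha_k)$.

**Theorem 1** Let $\mathbf{x}_k$ be generated by Algorithm 1 for Problem 1, and let $\mathcal{J} = \{\mathbf{x}\in\mathcal{S} : J(\mathbf{x})\le J(\mathbf{x}_0)\}$. As $k\to\infty$, the iterates approach $\mathcal{J}\cap\mathcal{C}$, and $\mathbf{x}_{k+1}-\mathbf{x}_k\to\mathbf{0}$.

**Proof** See Appendix A 3.

As in [3], the matrix $\mathbf{D}$ may be singular, the weights $\beta_k$ may vary arbitrarily, and the conclusion concerns stationarity rather than global minimality.

### A. Comparison with Earlier Arguments

Table 1 lists the stages of the proof in [3] and what becomes of each.

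**Table 1 Comparison of the Two Proofs**

| Stage | In [3] (its numbering) | Here |
| --- | --- | --- |
| Descent property | Simultaneous diagonalization and a basis construction, Eqs. (23), (A2) | Cauchy–Schwarz inequality |
| Regularity along the curves | Uniform second derivative bound, Appendix A 2 | Continuity |
| Decrease at $\alpha_{\max}$ | Mean value argument, cited from [5] | One integration |
| Lower bound on the step length | Eq. (A6), with a further case for curves leaving the level set | Not needed |
| $\phi_k'(0)\to0$ | Summation with two cases, Eqs. (A7)–(A10) | Not needed |
| Approach to $\mathcal{C}$ | Limit argument, left implicit | One convergent subsequence |
| $\mathbf{x}_{k+1}-\mathbf{x}_k\to\mathbf{0}$ | Matrix identities and Eq. (A11) | The same subsequence |

The subsequence is not an added expense. Passing from $\phi_k'(0)\to0$ to the approach to $\mathcal{C}$ in [3] already calls for compactness and continuity. Here that argument is applied to the step rule itself, which makes the intervening estimates unnecessary.

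Adapting the Lipschitz-free argument of [9] would also remove the second derivative bound. That argument first shows that a normalized slope tends to zero [9, Lemma 4.8 and Remark 4.9], and then converts this to stationarity through quantitative bounds on the directions [9, Corollary 4.5]. Both stages would have to be carried over to curves and capped steps, and the increments would still need their own argument. The present proof has neither stage. In exchange, it gives no quantitative decrease per step, which Theorem 1 does not assert.

## IV. Aerospace Applications

Since no second derivatives appear, the cost need not be quadratic.

**Corollary 1**

Keep the constraint set (2), and let $\mathbf{x}_0\in\mathcal{S}$. Let $J$ be any continuously differentiable function on $\mathbb{R}^n$ for which $\mathcal{J}$ is bounded, and let $\overline{\mathbf{W}}$ in (7) be any fixed symmetric positive definite matrix. With the definitions (4)–(8), both conclusions of Theorem 1 hold for Algorithm 1.

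**Proof** See Appendix A 4.

For example, the correction step of the constrained Kalman filter in [3, Eq. (82)] minimizes over $\mathcal{S}$ a cost of the form

$$J(\mathbf{x}) = \frac12(\hat{\mathbf{x}}^- -\mathbf{x})^T\mathbf{Q}^{-1}(\hat{\mathbf{x}}^- -\mathbf{x}) + \frac12(\mathbf{y}-\mathbf{h}(\mathbf{x}))^T\mathbf{R}^{-1}(\mathbf{y}-\mathbf{h}(\mathbf{x})), \tag{12}$$

where $\hat{\mathbf{x}}^-$ is the prior estimate and $\mathbf{Q}$, $\mathbf{R}$ are symmetric positive definite. In [3], the measurement function $\mathbf{h}$ is linearized before Algorithm 1 is applied. The first term of (12) makes $\mathcal{J}$ bounded, so Corollary 1 applies to (12) itself whenever $\mathbf{h}$ is continuously differentiable on $\mathbb{R}^n$. This includes the magnetometer model of [3], which is quadratic in the attitude quaternion. The conclusion concerns the iterates within one correction step, and says nothing about the statistics of the filter.

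## V. Conclusions

The global convergence theorem of [3] has been proved under its original hypotheses from two facts: a limit of admissible steps is admissible, and an admissible step from a non-stationary point strictly lowers the cost. The argument applies equally to continuously differentiable costs whose initial feasible level set is bounded.

## APPENDIX A: MATHEMATICAL PROOFS

### 1. Proof of Proposition 1

For symmetric positive definite $\mathbf{A}$, the matrix $\mathbf{P}(\mathbf{A})$ is symmetric and $\mathbf{P}(\mathbf{A})\mathbf{d}=\mathbf{0}$. Hence $\mathbf{M}$ is symmetric and $\mathbf{M}\mathbf{d}=\mathbf{0}$. It follows that $\mathbf{x}^T\mathbf{D}\mathbf{b} = \mathbf{d}^T\mathbf{M}\mathbf{g}=0$, so

$$(\mathbf{x}+\alpha\mathbf{b})^T\mathbf{D}(\mathbf{x}+\alpha\mathbf{b}) = \ell+\alpha^2\mathbf{b}^T\mathbf{D}\mathbf{b},$$

and $\mathbf{x}^s(\alpha)\in\mathcal{S}$. If $\mathbf{x}\in\mathcal{C}$, then $\mathbf{b}=\lambda\mathbf{M}\mathbf{d}=\mathbf{0}$, and $\mathbf{x}^s(\alpha)=\mathbf{x}$ for all $\alpha$.

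If $\mathbf{x}\notin\mathcal{C}$, then $\mathbf{g}$ and $\mathbf{d}$ are linearly independent. The strict Cauchy–Schwarz inequality for the inner product defined by $\mathbf{A}$ gives

$$\mathbf{g}^T\mathbf{P}(\mathbf{A})\mathbf{g} = \mathbf{g}^T\mathbf{A}\mathbf{g} - \frac{(\mathbf{d}^T\mathbf{A}\mathbf{g})^2}{\mathbf{d}^T\mathbf{A}\mathbf{d}} > 0.$$

Taking the convex combination in (7) yields $\mathbf{g}^T\mathbf{M}\mathbf{g}>0$. The square root in (8) is $1+O(\alpha^2)$, so the curve has velocity $\mathbf{b}$ at $\alpha=0$. Therefore $\phi'(0) = -\mathbf{g}^T\mathbf{M}\mathbf{g}<0$. ∎

### 2. Proof of Proposition 2

By Proposition 1, $\phi'(0)<0$, and so

$$\phi'(0) < c_2\,\phi'(0) < c_1\,\phi'(0) < 0.$$

Thus $\alpha=0$ violates (11). Every admissible $\alpha$ is therefore positive, and (9) gives $\phi(\alpha)<\phi(0)$.

The set of $\alpha\in[0,\alpha_{\max}]$ satisfying (11) is closed and contains $\alpha_{\max}$, so it has a least element $\alpha^*$. (This is the classical Curry–Altman step [12], capped at $\alpha_{\max}$.) On $[0,\alpha^*)$ one has $\phi'(\alpha)<c_2\phi'(0)<c_1\phi'(0)$. Integration gives (9) at $\alpha^*$, so $\alpha^*$ is admissible. ∎

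### 3. Proof of Theorem 1

*Every step is admissible.* Suppose $\mathbf{x}_k\in\mathcal{S}$. If $\mathbf{x}_k\in\mathcal{C}$, then $\phi_k$ is constant and the algorithm does not move, which is the admissible step $\alpha_k=0$. If $\mathbf{x}_k\notin\mathcal{C}$, then $\phi_k'(0)<0$ and step 2 applies. Any step length in $(0,\alpha_{\max}]$ satisfying (9) and (10) is admissible. If there is none, the positive admissible step length supplied by Proposition 2 can only be $\alpha_{\max}$, which is the one taken.

In every case $\mathbf{x}_{k+1}=\mathbf{x}_k^s(\alpha_k)\in\mathcal{S}$ and $J(\mathbf{x}_{k+1})\le J(\mathbf{x}_k)$, by Propositions 1 and 2. By induction the iterates stay in the compact set $\mathcal{J}$, and $J(\mathbf{x}_k)$ decreases to a finite limit $J^*$.

*Passage to the limit.* The triples $(\mathbf{x}_k,\beta_k,\alpha_k)$ lie in

$$\mathcal{Z} = \{(\mathbf{x},\beta,\alpha)\in\mathcal{J}\times[0,1]\times[0,\alpha_{\max}] : \text{(9) and (11) hold}\}.$$

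By joint continuity, (9) defines a closed set and (11) defines a union of two closed sets. Hence $\mathcal{Z}$ is compact, and any subsequence of the triples has a further subsequence converging to some $(\mathbf{x},\beta,\alpha)\in\mathcal{Z}$. Along it,

$$\mathbf{x}_k\to\mathbf{x}, \qquad \mathbf{x}_{k+1}=\mathbf{x}_k^s(\alpha_k)\to\mathbf{x}^s(\alpha).$$

Both limits have cost $J^*$, so the admissible step $\alpha$ does not lower the cost. Proposition 2 forces $\mathbf{x}\in\mathcal{C}$, and Proposition 1 then gives $\mathbf{x}^s(\alpha)=\mathbf{x}$.

Thus $\mathcal{J}\cap\mathcal{C}$ is non-empty, and every subsequence of

$$\operatorname{dist}(\mathbf{x}_k,\mathcal{J}\cap\mathcal{C}) + \|\mathbf{x}_{k+1}-\mathbf{x}_k\|_2$$

has a further subsequence tending to zero. The whole sequence therefore tends to zero. ∎

### 4. Proof of Corollary 1

The joint continuity in Section III and the three proofs above use only the following properties of $J$ and $\overline{\mathbf{W}}$: $J$ is continuously differentiable, $\mathcal{J}$ is compact, and $\overline{\mathbf{W}}$ is symmetric positive definite. All three hold under the stated hypotheses, since $\mathcal{J}$ is closed and bounded. ∎
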